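# Limits of Weighted Zero-Norm Recovery with Prior Information: A Lower Bound for Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper derives a lower bound on the error of weighted zero-norm recovery that no tuning of the weights can cross. We consider i.i.d. Gaussian matrices, Gaussian noise, independent signal entries drawn from finitely many priors of finite variance, and deterministic weights bounded away from zero. The bound is the value of a scalar optimization problem. It holds at every load and every positive noise variance, and its proof does not use the replica method. For nonzero signals, it strictly exceeds the smallest fixed point of Bayes-optimal state evolution.

For sparse Gaussian signals, the bound is sharp in two regimes. Under strong noise or compression it is attained exactly, and no weights beat the all-zero estimate. As the noise vanishes at a fixed load above the sparsity level, log-odds weights attain the first three terms of its expansion. This determines the largest gain that weighting offers in that limit.

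## 1. Introduction

Consider the recovery of $x\in\mathbb R^N$ from

$$y=Ax+z, \tag{1}$$

where $A\in\mathbb R^{K\times N}$ and $z\sim\mathcal N(0,\lambda_0\mathbf I_K)$. When some entries of $x$ are more likely to vanish than others, it is natural to charge a different price for each nonzero entry of the estimate. Bereyhi and Müller [1] analyzed such asymmetric penalties by the replica method. Their replica-symmetric (RS) solution reduces weighted zero-norm recovery to scalar hard thresholding and predicts a considerable gain from tuning the weights. We ask how far this tuning can go.

For convex penalties, much is known. Optimal weights for $\ell_1$-norm minimization were studied in [2–4], and lower bounds over large classes of convex penalties were proved in [5, 6]. These results do not cover the zero-norm. Its hard-thresholding description goes back to [7], and the RS solution can violate known bounds [8]. Symmetry-breaking corrections [8, 9] are heuristic. The low-noise expansions of [10] concern state-evolution fixed points, and the rigorous analysis of exhaustive search in [11] gives sufficient conditions for support recovery. To our knowledge, the best rigorous lower bound at linear sparsity and finite noise has been the minimum mean square error (MMSE) [12, 13], which ignores the form of the estimator.

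For i.i.d. Gaussian matrices and finitely many priors, we prove a bound that uses this form and covers all deterministic weights bounded away from zero. It follows from a decoupling property that needs neither convexity nor replica symmetry. One step relies on the freedom to weight each entry separately: entries that the estimator selects behave as if their weights were zero, and unpenalized entries have conditionally Gaussian errors.

The proof borrows the cavity viewpoint [14, 15], isolation of minimizers by randomness [16], and the energy-increment argument of regularity lemmas [17]. The resulting scalar system has two layers of Gaussian noise, as in one-step replica symmetry breaking [8, 14].

## 2. Problem Formulation

Let $A$ have i.i.d. $\mathcal N(0,1/K)$ entries, with $K/N\to\alpha\in(0,\infty)$, and let $\lambda_0>0$. The set $[N]$ is divided into a fixed number $J$ of blocks $\mathbb N_j$ of sizes $\nu_jN+O(1)$, where $\nu_j>0$. The block containing $n$ is $j(n)$. The entries $x_n\sim\mathrm p_{j(n)}$ are independent with finite variance, and $A,x,z$ are independent.

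The estimate $\hat x$ is a global minimizer of

$$F(v)=\|y-Av\|^2+u(v), \tag{2}$$

and $e=\hat x-x$ is its error. Weighted zero-norm recovery is the case

$$u(v)=\sum_{n=1}^N\kappa_n\mathbf 1\{v_n\neq0\},\qquad \kappa_n=2\lambda c_n, \tag{3}$$

where $\lambda$ and $c_n$ are the estimation parameter and weights of [1]. Here $\hat x$ is the least-squares fit on its support $\hat T$, and $|\hat T|\le K$. Almost surely, ties occur only between supports of size $K$. We break them by a fixed ordering.

We call the weights *regular* if they are deterministic and lie in $[\kappa,\infty]$ for some $\kappa>0$ independent of $N$. Otherwise they may depend arbitrarily on $n$, $N$, $\alpha$, $\lambda_0$ and the priors. The abbreviation "w.h.p." means with probability tending to one as $N\to\infty$.

**Definition 1 (Optimal distortion).** Weights *achieve* $D$ if $\|e\|^2\le DN$ w.h.p. The infimum of the values achieved by regular weights is $\mathsf{mse}_{\rm opt}$. The infimum over regular weights that do not depend on $n$ is $\mathsf{mse}_{\rm unif}$.

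## 3. Asymptotic Lower Bound

### 3.1 Bound on the Distortion

The bound is stated in terms of scalar systems. Draw a block index $\mathsf j$ with probabilities $\nu_j$, and let $X\sim\mathrm p_{\mathsf j}$. For $a,b\ge0$ and independent standard Gaussians $Z,Z'$, put

$$\theta_a=\lambda_0+\frac a\alpha,\qquad U=X+\sqrt{\theta_a}\,Z,\qquad Y=U+\sqrt{b/\alpha}\,Z'. \tag{4}$$

**Definition 2 (Scalar systems).** A *consistent system* with parameters $(a,b)$ is a random variable $\hat X$, conditionally independent of $X$ given $(\mathsf j,U)$, such that

$$\mathbb E\big(\mathbb E[\hat X\mid\mathsf j,U]-X\big)^2\le a,\qquad \mathbb E(\hat X-X)^2\le a+b. \tag{5}$$

It is *keep-or-kill* if, for some $[0,1]$-valued function $\omega$, it equals $Y$ with probability $\omega(\mathsf j,U,Y)$ and zero otherwise. We define

$$p^\star=\inf\{a+b:\ \text{a consistent keep-or-kill system with parameters }(a,b)\text{ exists}\}.$$

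For fixed $(a,b)$, the constraints (5) are convex in $\omega$. The RS solution of [1] is the system with $b=0$ in which $\omega$ is a hard threshold. Thus every RS prediction is at least $p^\star$.

For comparison, let $\eta=\mathbb E[X\mid\mathsf j,U]$ and $\mathrm{mmse}(\theta_a)=\mathbb E(\eta-X)^2$. Let $p_{\rm B}$ be the smallest solution of

$$p=\mathrm{mmse}(\lambda_0+p/\alpha). \tag{6}$$

**Proposition 1.** *In the setting of Section 2, for all regular weights and every $D<p^\star$,*

$$\Pr\{\|\hat x-x\|^2\le DN\}\to0.$$

*Hence $\mathsf{mse}_{\rm opt}\ge p^\star$ and $\liminf\mathbb E\|\hat x-x\|^2/N\ge p^\star$. Moreover, $p^\star>p_{\rm B}$ unless $X=0$ almost surely.*

**Proof.** See Section 5.4. ∎

In particular, the threshold compression rate of [1] satisfies

$$R_{\rm t}(\mathsf{mse}_0)\le\sup\{1/\alpha:\ p^\star(\alpha)\le\mathsf{mse}_0\}$$

for all regular weights.

Suppose that (6) has a unique solution and the posterior means are Lipschitz. Approximate message passing then approaches $p_{\rm B}$ [18], so it beats every regular weighting by a fixed margin. If (6) has several solutions, the MMSE may exceed $p_{\rm B}$, and we do not claim that $p^\star$ always exceeds the MMSE.

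### 3.2 Decoupling Property

Proposition 1 follows from a constraint on the empirical law $\hat\mu_N$ of the triples $(j(n),x_n,\hat x_n)$. Let $\mathcal L_D$ be the set of laws of $(\mathsf j,X,\hat X)$ for consistent systems with $a+b\le D$. Let $\mathcal L_D^0$ be the subset given by keep-or-kill systems. Distances are in the bounded-Lipschitz metric, and the distance to the empty set is infinite.

**Proposition 2.** *Fix $D,\delta>0$.*

*(a) For each $N$, let $u:\mathbb R^N\to[0,\infty]$ be any deterministic penalty for which (2) has a measurable minimizer with finite value. Put*

$$\mathcal E=\{\|e\|^2\le DN,\ \|y-A\hat x\|\ge1\}.$$

*Then $\Pr\{\mathcal E,\ \mathrm{dist}(\hat\mu_N,\mathcal L_D)>\delta\}\to0$.*

*(b) For the penalty (3) with regular weights,*

$$\Pr\{\|e\|^2\le DN,\ \mathrm{dist}(\hat\mu_N,\mathcal L^0_D)>\delta\}\to0.$$

**Proof.** See Sections 5.1–5.4. ∎

Part (a) needs neither separability nor convexity. Its residual condition excludes interpolation, where a tie-breaking rule could carry additional information.

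## 4. Applications of the Main Results

We now take the sparse Gaussian priors of [1, Example 1]:

$$\mathrm p_j=(1-\rho_j)\delta_0+\rho_j\,\mathcal N(0,1),\qquad 0<\rho_j<1,\qquad \bar\rho=\sum_j\nu_j\rho_j.$$

For these priors, $\eta=\gamma U$ with $\gamma=q/(1+\theta_a)$ and $q=\Pr\{X\ne0\mid\mathsf j,U\}$.

### 4.1 Strong Noise or Compression

**Proposition 3.** *For sparse Gaussian priors, suppose that*

$$\theta_{\rm B}:=\lambda_0+p_{\rm B}/\alpha\ \ge\ 1+\sqrt{2/\alpha}. \tag{7}$$

*Then $\mathsf{mse}_{\rm opt}=p^\star=\bar\rho$. Thus no regular weights improve on $\hat x=0$.*

**Proof.** Infinite weights give $\mathsf{mse}_{\rm opt}\le\bar\rho$. By Proposition 1, it remains to show $p^\star\ge\bar\rho$.

Suppose a consistent keep-or-kill system has $a+b<\bar\rho$. Put $m_1=\mathbb E[X\hat X]=\mathbb E[\eta\hat X]$ and $m_2=\mathbb E\hat X^2$. Expanding the two constraints in (5) gives $b<2m_1$ and $m_2<2m_1$.

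With $s=\sqrt{b/\alpha}$, we have $U\hat X=\hat X^2-sZ'\hat X$. Moreover, $Z'\hat X<0$ implies $Z'U<0$, and $\mathbb E[Z'^2;Z'U<0]=1/2$. Cauchy–Schwarz therefore gives

$$(1+\theta_a)m_1\le m_2+\sqrt{\frac{m_2b}{2\alpha}}<\Big(2+\sqrt{2/\alpha}\Big)m_1.$$

The first constraint in (5) forces $a\ge p_{\rm B}$; see (15) below. This contradicts (7). ∎

Revealing the support shows that $\mathrm{mmse}(\theta)\ge\bar\rho\theta/(1+\theta)$, and hence $\theta_{\rm B}\ge\max\{\lambda_0,\ \lambda_0+\bar\rho/\alpha-1\}$. So (7) holds at every load for large enough noise, and at every noise level for small enough load.

### 4.2 Weak Noise

For $\alpha>\bar\rho$, define

$$\beta=1-\frac{\bar\rho}{\alpha},\qquad \vartheta=\frac{\lambda_0}{\beta},\qquad \Lambda=\log\frac1\vartheta,\qquad \Omega=\frac1\beta\sqrt{\frac{2\vartheta^3\Lambda}{\pi}}.$$

**Proposition 4.** *Fix sparse Gaussian priors and $\alpha>\bar\rho$, and let $\lambda_0\downarrow0$ after $N\to\infty$. The choice*

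$$\lambda=\lambda_0,\qquad c_n=\frac\Lambda2+\log\frac{1-\rho_{j(n)}}{\rho_{j(n)}} \tag{8}$$

*achieves $p^\star+O(\lambda_0^{1.55})$. Furthermore,*

$$
\begin{aligned}
p_{\rm B}&=\bar\rho\vartheta+\Omega\Big[\frac{\bar\rho\Lambda}{3}+\sum_j\nu_j\rho_j\log\frac{1-\rho_j}{\rho_j}+o(1)\Big],\\
\mathsf{mse}_{\rm opt}&=p_{\rm B}+\Omega\,[\bar\rho+o(1)],\\
\mathsf{mse}_{\rm unif}&=\mathsf{mse}_{\rm opt}+\Omega\,[\Gamma+o(1)],
\qquad \Gamma=\sum_j\nu_j\rho_j\log\frac{\rho_j(1-\bar\rho)}{\bar\rho(1-\rho_j)}.
\end{aligned}
$$

**Proof.** See Section 5.5. ∎

**Example 1.** One configuration in [1] has $\nu=(1/5,4/5)$ and $\rho=(0.1,0.01)$. Then $\bar\rho=0.028$ and $\Gamma\approx0.0186$. As the noise vanishes, the weights (8) remove the fraction $\Gamma/(\Gamma+\bar\rho)\approx0.40$ of the gap between the best uniform recovery and $p_{\rm B}$. No regular weights remove a larger fraction.

## 5. Large-System Analysis

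The columns of $A$ are $a_n$, and the subscript $-I$ denotes the complement of $I$. We write $P_T$ for the projection onto the column span of $A_T$, and $P_T^\perp=\mathbf I-P_T$. The projection onto a subspace $\mathcal W\subset\mathbb R^N$ is $\Pi_{\mathcal W}$. Constants $c,C$ do not depend on $N$.

We use the following standard bound [19]. For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, except with probability $2\exp(-t^2/2)$.

### 5.1 Removing Columns

For $I\subset[N]$ with $|I|<K$, set

$$R=(A_I^{\mathsf T}A_I)^{1/2},\qquad G=R^{-1}A_I^{\mathsf T}A_{-I},\qquad \zeta=R^{-1}A_I^{\mathsf T}z.$$

Let $\mathcal D_I$ be the $\sigma$-field generated by $x_{-I}$ and the Gram matrix of $P_I^\perp[A_{-I},z]$. Vectors that vanish on $I$ are identified with their restrictions to $-I$.

Conditioning on $A_I$ shows that $x_I,R,G,\zeta,\mathcal D_I$ are independent. The entries of $G$ are i.i.d. $\mathcal N(0,1/K)$, and those of $\zeta$ are i.i.d. $\mathcal N(0,\lambda_0)$. Taking Schur complements shows that $\mathcal D_{I'}\subset\mathcal D_I$ whenever $I\subset I'$. Finally,

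$$\|y-Av\|^2=\big\|P_I^\perp\big(z-A_{-I}(v-x)_{-I}\big)\big\|^2+\big\|R(x-v)_I+\zeta-G(v-x)_{-I}\big\|^2. \tag{9}$$

For the penalty (3), set the weights on $I$ to zero and minimize over supports of size at most $K$ that contain $I$, with the same tie-breaking order. Call the resulting error $e^I$. The free coordinates $v_I$ cancel the last term of (9). Therefore

$$e^I_{-I}\text{ is }\mathcal D_I\text{-measurable},\qquad e^I_I=R^{-1}(\zeta-Ge^I_{-I}),\qquad e=e^I\ \text{ on }\{I\subset\hat T\}. \tag{10}$$

### 5.2 Two Properties of the Minimizer

**Lemma 1.** *For (3) with regular weights, $\Pr\{\|e\|^2\le DN,\ \|y-A\hat x\|<1\}\to0$.*

**Proof.** Let $m=\lceil\epsilon N\rceil$ for a small $\epsilon>0$. If $|T|\le K-m$, then $\|P_T^\perp y\|^2$ stochastically dominates $\lambda_0\chi_m^2$. It is thus below one with probability at most $(C/N)^{m/2}$. A union bound excludes all these supports.

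For disjoint $T_0,T_1$ of sizes $K-2m$ and $m$, the variable $K\|P_{T_0}^\perp A_{T_1}\|_F^2$ is $\chi^2_{2m^2}$. It exceeds $4m^2$ with probability at most $\exp(-cm^2)$. Hence, w.h.p., every such pair has some $n\in T_1$ with $\|P_{T_0}^\perp a_n\|^2\le4m/K$.

Suppose $|\hat T|>K-m$ and $\|e\|^2\le DN$. Let $T_1$ index the $m$ smallest nonzero entries of $\hat x$ in magnitude, and take $T_0\subset\hat T\setminus T_1$. Since $\|x\|^2\le CN$ w.h.p., we have $\hat x_n^2\le C$ on $T_1$, uniformly in small $\epsilon$. Deleting the index $n$ found above raises the squared residual by

$$\hat x_n^2\,\|P^\perp_{\hat T\setminus\{n\}}a_n\|^2\le 4Cm/K.$$

For small $\epsilon$ this is less than $\kappa$, which contradicts optimality. ∎

Let $\mathcal B=\{v:\|v\|<N,\ u(v)<\infty\}$. On $\mathcal E$, we have $\hat x\in\mathcal B$ w.h.p.

**Lemma 2.** *For any penalty in Proposition 2(a), the following holds w.h.p. on $\mathcal E$. Every $v\in\mathcal B$ with $F(v)\le F(\hat x)+N^{-16}$ satisfies $\|v-\hat x\|\le1$.*

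**Proof.** Condition on $x$ with $\|x\|\le N$, and assume $\mathcal B\ne\emptyset$. Write the residual as $r(v)=\Xi\tilde v$, where

$$\Xi=[\sqrt KA,\ z/\sqrt{\lambda_0}],\qquad \tilde v=\big((x-v)/\sqrt K,\ \sqrt{\lambda_0}\big).$$

The matrix $\Xi$ is standard Gaussian, and $\|\tilde v\|^2\le CN$ on $\mathcal B$. The function $\Phi(\Xi)=\inf_{\mathcal B}F-\inf_{\mathcal B}u$ lies in $[0,CN\|\Xi\|_F^2]$, so its $L^2$ norm is at most $CN^3$.

Put $h=N^{-8}$. Let $\Delta_{in}$ be the diameter of the set of values $r_i(v)\tilde v_n$, as $v$ ranges over the $h^2$-minimizers of $F$ in $\mathcal B$. Let $E_{in}$ be the matrix unit. Using these $v$ as candidates at $\Xi\pm hE_{in}$ gives

$$2h\Delta_{in}\le2\Phi(\Xi)-\Phi(\Xi+hE_{in})-\Phi(\Xi-hE_{in})+CNh^2.$$

By a Gaussian change of measure, the second difference has mean

$$\mathbb E\big[\Phi(\Xi)\big(2-2\exp(-h^2/2)\cosh(h\Xi_{in})\big)\big]\le CN^3h^2.$$

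Markov's inequality now gives $\sum_{i,n}\Delta_{in}\le N^{-2}$ w.h.p.

For two $h^2$-minimizers $v,v'$, the last column yields $\|r(v)-r(v')\|\le CN^{-2}$. It follows that $\|r(v')\|\,\|\tilde v-\tilde v'\|\le CN^{-3/2}$. Taking $v'=\hat x$, whose residual has norm at least one, gives $\|v-\hat x\|\le C/N$. ∎

### 5.3 Decoupling on a Small Set of Indices

Put $k_i=\lceil(\log N)^{i+1}\rceil$. Fix integers $i,M\ge1$, and let $I$ be a uniformly random set of size $k=k_i$, independent of $(A,x,z)$. Given $I$, let $\mathcal W$ be a $\mathcal D_I$-measurable subspace of dimension at most $M$ whose vectors vanish on $I$. Define

$$a=\frac{\|\Pi_{\mathcal W}e\|^2}N,\qquad b=\frac{\|e\|^2}N-a,\qquad U_n=x_n+a_n^{\mathsf T}(z-A\Pi_{\mathcal W}e),\quad n\in I. \tag{11}$$

Let $\mu_I$ be the empirical law of $(j(n),x_n,U_n,\hat x_n)$ over $I$. We denote its coordinates by $(j,x,u,v)$. The event

$$\mathcal G_I=\big\{\|R-\mathbf I\|\le N^{-1/3},\ \ \|x_I\|\le k,\ \ \|\zeta\|\le k,\ \ \|G\Pi_{\mathcal W}\|^2\le2k/K\big\}$$

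holds w.h.p.

Test functions below are Lipschitz and compactly supported. The symbol $\mathbb E_{a,b}$ denotes expectation in the scalar model (4), and $\bar f_a(j,u)=\mathbb E_{a,b}[f(X)\mid\mathsf j=j,U=u]$.

**Lemma 3.** *For test functions $\phi(j,x,u)$, $f(x)$ and $g(j,u,v)$, the following hold on $\mathcal E$, with errors tending to zero in probability.*

1. $\mu_I(\phi)=\mathbb E_{a,b}\,\phi(\mathsf j,X,U)+o(1)$.
2. $\mu_I\big(g\cdot(f-\bar f_a)\big)=o(1)$.
3. *For the penalty (3) and $g\ge0$,* $\ \mu_I(g\,\mathbf 1\{v\ne0\})\le\mathbb E_{a,b}\,g(\mathsf j,U,Y)+o(1)$.

**Proof.** *Part 1.* Take a $\mathcal D_I$-measurable net of mesh less than $N^{-20}$ in the ball of radius $\sqrt{DN}$ in $\mathcal W$. It has at most $N^{CM}=\exp(o(k))$ points. For each net point $w$, the pairs $(x_n,\ x_n+\zeta_n-(Gw)_n)$, $n\in I$, are conditionally independent Gaussian channels with noise variance $\theta^w=\lambda_0+\|w\|^2/K$. Hoeffding's inequality gives their law of large numbers simultaneously over the net.

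Let $\hat w$ be the net point nearest to $\Pi_{\mathcal W}e$. We have $U_I=x_I+R(\zeta-G\Pi_{\mathcal W}e)$, which on $\mathcal G_I$ is within $o(1)$ of $x_I+\zeta-G\hat w$. The block frequencies in $I$ tend to $\nu_j$. This proves Part 1.

*Part 2.* For a net point $w$, put $U^w=Rx_I+\zeta-Gw$. Define $F_w$ from $F$ by replacing the last term of (9) with

$$\big\|U^w-Rv_I-G(\mathbf I-\Pi_{\mathcal W})(v-x)_{-I}\big\|^2.$$

Let $v^w$ be an $N^{-19}$-minimizer of $F_w$ over

$$\mathcal C_w=\{v\in\mathcal B:\ \|\Pi_{\mathcal W}(v-x)-w\|<N^{-20}\},$$

with $v^w=0$ if this set is empty. A measurable choice is obtained from a fixed countable dense subset of the graph of $u$ over $\mathcal B$.

Condition on $I$, $\mathcal D_I$, $R$ and $G(\mathbf I-\Pi_{\mathcal W})$. Then $x_I$ retains its prior, $U^w\sim\mathcal N(Rx_I,\theta^w\mathbf I)$ given $x_I$, and $v^w$ is a function of $U^w$ alone. Consider

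$$\frac1k\sum_{n\in I}g(j(n),U_n^w,v_n^w)\,\big[f(x_n)-\bar f(j(n),U_n^w)\big], \tag{12}$$

where $\bar f$ is computed at noise variance $\theta^w$.

Under the reference law $U^w\sim\mathcal N(x_I,\theta^w\mathbf I)$, the summands are independent, bounded and centered given $U^w$. So (12) exceeds a fixed tolerance in magnitude with probability at most $2\exp(-ck)$. On the first two conditions of $\mathcal G_I$, the likelihood ratio of the true law to the reference law has conditional second moment

$$\exp\big(\|(R-\mathbf I)x_I\|^2/\theta^w\big)\le2.$$

Cauchy–Schwarz and a union bound show that (12) tends to zero in probability, uniformly over the net.

W.h.p., $\|A\|\le C$ and all residuals on $\mathcal B$ have norm at most $CN$. Then $|F_w-F|\le CN^{-19}$ on $\mathcal C_w$. Since $\hat x\in\mathcal C_{\hat w}$, Lemma 2 gives $\|v^{\hat w}-\hat x\|\le1$. Also $\|U^{\hat w}-U_I\|=o(1)$. Part 2 follows by uniform continuity.

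*Part 3.* Fix a block $j$ and $\delta>0$. Put $\bar g(a,b)=\mathbb E_{a,b}[g(j,U,Y)\mid\mathsf j=j]$ and

$$\Sigma=\frac1k\sum_{n\in I}\mathbf 1\{n\in\mathbb N_j\cap\hat T\}\,\frac{g(j,U_n,\hat x_n)}{\bar g(a,b)+\delta}.$$

The summands are bounded. For fixed $r$, the moment $\mathbb E[\mathbf 1_{\mathcal E}\Sigma^r]$ is therefore, up to $o(1)$, the expectation on $\mathcal E$ of their product over a uniformly random $r$-subset $I_0\subset I$.

This product vanishes unless $I_0\subset\mathbb N_j\cap\hat T$, in which case $e=e^{I_0}$. Put $w=\Pi_{\mathcal W}e^{I_0}$ and $w'=e^{I_0}_{-I_0}-w$. These vectors are orthogonal. They are $\mathcal D_{I_0}$-measurable by (10) and $\mathcal D_I\subset\mathcal D_{I_0}$. With $R,G,\zeta$ now belonging to $I_0$, on $\{I_0\subset\hat T\}$ we have

$$U_{I_0}=x_{I_0}+R(\zeta-Gw),\qquad \hat x_{I_0}=x_{I_0}+R^{-1}(\zeta-Gw-Gw').$$

There $a=\|w\|^2/N$ and $b=(\|w'\|^2+\|e_{I_0}\|^2)/N$. We may drop the last term, since $\mathbb E[\mathbf 1_{\mathcal E}\|e_{I_0}\|^2]\le rD$.

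The resulting product is nonnegative. We may thus enlarge the event $\mathcal E\cap\{I_0\subset\hat T\}$ to $\{\|w\|^2+\|w'\|^2\le DN\}$. Replacing $R$ by $\mathbf I$ then costs $o(1)$. Given $\mathcal D_{I_0}$, the factors are now independent with means at most $1+o(1)$. Hence

$$\limsup_N\mathbb E[\mathbf 1_{\mathcal E}\Sigma^r]\le\nu_j^r.$$

Markov's inequality with arbitrarily large $r$ gives $\Sigma\le\nu_j+o(1)$ in probability on $\mathcal E$. Sum over $j$ and let $\delta\downarrow0$. ∎

### 5.4 Proofs of Propositions 1 and 2

Lemma 3 holds for every such subspace. We now choose one for which the first constraint in (5) also holds.

**Proof of Proposition 2.** By Lemma 1, we may work on $\mathcal E$ in both parts. Suppose the claim fails, and pass to a subsequence on which the exceptional event $\mathcal E'\subset\mathcal E$ has probability bounded below.

*Step 1: choice of the subspaces.* Let $V_N(i,M)$ be the average, over sets $I$ of size $k_i$, of

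$$\inf_{\mathcal W}\ \frac1N\,\mathbb E\big[\mathbf 1_{\mathcal E}\|e-\Pi_{\mathcal W}e\|^2\big].$$

The infimum is over $\mathcal D_I$-measurable subspaces of dimension at most $M$. Then $V_N\in[0,D]$ is nondecreasing in $i$ and nonincreasing in $M$. Along a further subsequence, $V_N(i,M)\to V(i,M)$ for all $i,M$. Put $V_*=\lim_M\lim_iV(i,M)$.

Fix $\epsilon>0$, and make three choices in order:

- Choose $M$ such that $V(i,M)\le V_*+\epsilon$ for all $i$.
- Put $M'=2M+\lceil(1+2\sqrt{D/\epsilon})^M\rceil$.
- Choose $i$ such that $V(i,M')\ge V_*-\epsilon$.

For the sets of sizes $k_i$ and $k_{i+1}$, take subspaces of dimension at most $M$ that attain the infima up to $o(1)$. We may make each vanish on its own index set $I$. Indeed, zeroing these coordinates raises the squared distance by at most $\|e_I\|^2$, whose mean on $\mathcal E$ for a random $I$ is $o(N)$.

Randomly partition $[N]$ into a set $I$ of size $k_i$, sets $B_l$ of size $k_{i+1}-k_i$, and a remainder of size less than $k_{i+1}$. Each $I_l=I\cup B_l$ is a uniformly random set of size $k_{i+1}$. Let $\mathcal W$ and $\mathcal W_l$ be the subspaces attached to $I$ and $I_l$. Given the partition, all of them are $\mathcal D_I$-measurable.

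Let $\mathcal V\supset\mathcal W$ be any subspace of dimension at most $M'$ that is $\mathcal D_I$-measurable given the partition. Our choices and Pythagoras' theorem give, for large $N$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Pi_{\mathcal V}e-\Pi_{\mathcal W}e\|^2\big]\le3\epsilon N. \tag{13}$$

The same holds with $\mathcal W_l$ in place of $\mathcal W$.

*Step 2: the law over all indices.* For $n\in B_l$, define $U_n$ by (11) using $\mathcal W_l$. Put $U_n=0$ for the other $o(N)$ indices. Let $\mu$ be the empirical law of $(j(n),x_n,U_n,\hat x_n)$ over $[N]$.

Define $(a,b)$ from $\mathcal W$ and $(a_l,b_l)$ from $\mathcal W_l$. Applying (13) to $\mathcal W+\mathcal W_l$ gives $\mathbb E[\mathbf 1_{\mathcal E}|a-a_l|]\le6\epsilon$, and the same bound holds for $b-b_l$. Now average Lemma 3 over $l$, using $k_i/k_{i+1}\to0$. Its conclusions hold for $(\mu,a,b)$, with errors whose means on $\mathcal E$ vanish as $N\to\infty$ and then $\epsilon\downarrow0$.

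*Step 3: consistency.* We claim that, in the same sense,

$$\mu\big(\phi\cdot(v-x)\big)\le\sqrt{a\,\mu(\phi^2)}+\text{error} \tag{14}$$

for every test function $\phi(j,x,u)$.

Take a $\mathcal D_I$-measurable $\sqrt{\epsilon N}$-net of the ball of radius $\sqrt{DN}$ in $\mathcal W$, with at most $M'-2M$ points. For a net point $w$ and $n\in B_l$, put

$$U_n(w)=x_n+a_n^{\mathsf T}P_I^\perp(z-A\Pi_{\mathcal W_l}w),\qquad \varphi_n(w)=\phi(j(n),x_n,U_n(w)).$$

Put $\varphi_n(w)=0$ elsewhere. Given the partition, the vector $\varphi(w)$ is $\mathcal D_I$-measurable. Let $\varphi$ have entries $\phi(j(n),x_n,U_n)$, and let $\hat w$ be the net point nearest to $\Pi_{\mathcal W}e$. For $n\in B_l$,

$$U_n-U_n(\hat w)=-a_n^{\mathsf T}A\Pi_{\mathcal W_l}(e-\hat w)+a_n^{\mathsf T}P_I(z-A\Pi_{\mathcal W_l}\hat w).$$

Work on $\mathcal G_{I_l}$. The second term has norm $O(N^{-1/3}k_{i+1})$ over $B_l$, because $\|A_{B_l}^{\mathsf T}A_I\|\le3N^{-1/3}$. The first term has squared norm at most $C(k_{i+1}/K)\|\Pi_{\mathcal W_l}(e-\hat w)\|^2$. Moreover,

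$$\|\Pi_{\mathcal W_l}(e-\hat w)\|\le\|\Pi_{\mathcal W+\mathcal W_l}e-\Pi_{\mathcal W}e\|+\sqrt{\epsilon N}.$$

Sum over $l$, using (13), and using boundedness of $\phi$ off $\mathcal G_{I_l}$. This yields

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\varphi-\varphi(\hat w)\|^2\big]\le(C_\phi\,\epsilon+o(1))N,$$

where $C_\phi$ does not depend on $\epsilon$.

Let $\mathcal V$ be spanned by $\mathcal W$ and all the vectors $\varphi(w)$. Then $\varphi(\hat w)^{\mathsf T}e\le\|\varphi(\hat w)\|\,\|\Pi_{\mathcal V}e\|$. Applying (13) to $\mathcal V$ proves (14).

*Step 4: the limit.* Take countable dense families of test functions, and let $\epsilon\downarrow0$ slowly along the subsequence. By Markov's inequality, we can select outcomes in $\mathcal E'$ along which all the errors vanish.

Part 1 of Lemma 3 and $\mu((v-x)^2)=a+b\le D$ give tightness. We may thus assume that $(\mu,a,b)$ converges. Let $(\mathsf j,X,U,\hat X)$ have the limiting law. Part 1 identifies $(\mathsf j,X,U)$ with (4), and Part 2 gives the required conditional independence. Lower semicontinuity gives the second constraint in (5).

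The second-moment bound lets (14) pass to the limit. By $L^2$ duality,

$$\mathbb E\big(\mathbb E[\hat X\mid\mathsf j,X,U]-X\big)^2\le a.$$

By conditional independence, this is the first constraint in (5). So $\hat\mu_N$ converges to an element of $\mathcal L_D$, which contradicts the definition of $\mathcal E'$ in (a).

For (b), Part 3 passes to the limit because $\{v\ne0\}$ is open. Thus the law of $(\mathsf j,U,\hat X)$, restricted to $\{\hat X\neq0\}$, has a density $\omega\le1$ with respect to the law of $(\mathsf j,U,Y)$. The limit is the keep-or-kill system with this $\omega$, again a contradiction. ∎

**Proof of Proposition 1.** If $D<p^\star$, then $\mathcal L_D^0$ is empty, and Proposition 2(b) gives the first claim.

For any consistent system, (5) gives $a\ge\mathrm{mmse}(\theta_a)$. By continuity, (6) then has a solution in $[0,a]$. Also, $\mathbb E(\hat X-X)^2=\mathrm{mmse}(\theta_a)+\mathbb E(\hat X-\eta)^2$. Every consistent keep-or-kill system therefore satisfies

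$$a\ge p_{\rm B},\qquad a+b\ge\mathrm{mmse}(\theta_a)+\mathbb E\min\{\eta^2,(Y-\eta)^2\}. \tag{15}$$

The right side is continuous in $(a,b)$. If $p^\star=p_{\rm B}$, letting $(a,b)\to(p_{\rm B},0)$ forces $\eta\in\{0,U\}$ almost surely.

In each block, $\eta$ is analytic in $U$, so $\eta\equiv U$ or $\eta\equiv0$. Since $\eta-U$ is proportional to the logarithmic derivative of the density of $U$, the first case is impossible. Since the derivative of $\eta$ is proportional to the posterior variance, the second forces $\mathrm p_j=\delta_0$. ∎

### 5.5 Proof of Proposition 4

Put $\sigma=\sqrt{\lambda_0}$. We write $\tilde O(\sigma^r)$ for a quantity bounded in magnitude by $\sigma^{r-o(1)}$ as $\sigma\downarrow0$. Constants in this subsection do not depend on $\sigma$. Statements about the vector problem hold w.h.p. for each small fixed $\sigma$.

*Step 1: scalar estimates.* Let $U$ have noise variance $\theta\asymp\sigma^2$, and put

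$$H(\theta)=\mathrm{mmse}(\theta)+\mathbb E\min\{\eta^2,(U-\eta)^2\}.$$

Direct calculation gives

$$\mathrm{mmse}(\theta)=\frac{\bar\rho\theta}{1+\theta}+\frac{\mathbb E[q(1-q)U^2]}{(1+\theta)^2},\qquad H(\theta)=\bar\rho\theta+\mathbb E\Big[U^2\min\Big\{\frac{1-\theta}{1+\theta}\,q,\ 1-q\Big\}\Big].$$

In block $j$, we have $\log\frac q{1-q}=(\xi^2-\xi_j^2)/2$, where

$$\xi=\frac{U}{\sqrt{\theta(1+\theta)}},\qquad \xi_j^2=\log\frac{1+\theta}\theta+2\log\frac{1-\rho_j}{\rho_j}.$$

The density of $U$ multiplied by $q$ is $\rho_j$ times the $\mathcal N(0,1+\theta)$ density. Both functions therefore have the form

$$\bar\rho\theta+\frac{\theta^{3/2}}{\sqrt{2\pi}}\sum_j\nu_j\rho_j\int\xi^2\,\psi\Big(\frac{\xi^2-\xi_j^2}2\Big)\,d\xi+\tilde O(\sigma^4). \tag{16}$$

Here $\psi(t)=1/(1+\exp t)$ for $\mathrm{mmse}$, and $\psi(t)=\min\{1,\exp(-t)\}$ for $H$. Substituting $t=(\xi^2-\xi_j^2)/2$ shows that the integral equals

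$$\tfrac23\xi_j^3+2\xi_j\int\big(\psi(t)-\mathbf 1\{t<0\}\big)\,dt+O(1/\xi_j). \tag{17}$$

The last integral is $0$ for $\mathrm{mmse}$ and $1$ for $H$.

In both cases $\log\psi$ is Lipschitz. Hence, for $\theta=\vartheta+\tilde O(\sigma^3)$,

$$H(\theta)=H(\vartheta)+\bar\rho(\theta-\vartheta)+\tilde O(\sigma^4), \tag{18}$$

and likewise for $\mathrm{mmse}$. Define

$$p_H=\bar\rho\vartheta+\big(H(\vartheta)-\bar\rho\vartheta\big)/\beta.$$

Since $\lambda_0+p/\alpha-\vartheta=(p-\bar\rho\vartheta)/\alpha$, this is the solution of $p=H(\vartheta)+\bar\rho(\lambda_0+p/\alpha-\vartheta)$.

The weights (8) are $\kappa_n=\beta t_n^2$ with $t_n^2=2\vartheta c_n$. The thresholds $t_n$ differ from those that attain $H(\vartheta)$ by a factor $1+O(\vartheta)$. Hard thresholding at $t_n$ thus has risk $H(\vartheta)+\tilde O(\sigma^4)$ at noise variance $\vartheta$.

*Step 2: the support is nearly correct.* Use the weights (8), and let $S$ be the support of $x$. We have $\kappa_n=\lambda_0(\Lambda+O(1))$. So $F(\hat x)\le F(x)$ gives

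$$|\hat T|\le|S|+CN/\Lambda,\qquad \|Ae\|^2\le C\sigma^2\Lambda N.$$

For fixed $x$ and $T$, the variable $\|P_T^\perp Ax\|^2$ has law $\|x_{-T}\|^2\chi^2_{K-|T|}/K$. By a union bound, it is at least $c\|x_{-T}\|^2$ for all $T$ with $K-|T|\ge\beta K/2$. Hence $\|x_{-\hat T}\|^2\le C\sigma^2\Lambda N$. At most $C\sqrt\sigma N$ nonzero entries of $x$ have magnitude below $\sqrt\sigma$. It follows that $|S\setminus\hat T|\le CN/\Lambda$, and then $|\hat T\triangle S|\le CN/\Lambda$.

*Step 3: comparison with hard thresholding.* Let $x^o$ be the least-squares fit on $S$, and put

$$Y^o=x^o+\beta^{-1}A^{\mathsf T}(y-Ax^o).$$

On $S$, the vector $Y^o-x$ is spherically symmetric given $x$, and its mean squared entry tends to $\vartheta$. Off $S$, its entries are i.i.d. Gaussian given $(x,A_S,z)$, with variance tending to $\vartheta$. Thus the pairs $(x_n,Y_n^o)$ obey the law of large numbers of the scalar channel with noise variance $\vartheta$.

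Let $v^*_n=Y_n^o\mathbf 1\{|Y_n^o|>t_n\}$, with support $T^*$. It minimizes

$$\ell_n(v)=(v-Y_n^o)^2+t_n^2\mathbf 1\{v\ne0\}.$$

The scalar law gives $|T^*\triangle S|=\tilde O(\sigma)N$ and $\|v^*-x^o\|^2=\tilde O(\sigma^3)N$. Put

$$S_1=\{n:|x_n|>\sigma\Lambda\},\qquad Q=(\hat T\triangle S)\cup(T^*\triangle S)\cup(S\setminus S_1).$$

Suppose $|Q|\le\delta N$ for a deterministic $\delta=\delta(\sigma)\to0$. The singular-value bound, with a union bound over all sets of at most this size, gives

$$\Big|\beta^{-1}\|P^\perp_{S\setminus Q}A_Qd\|^2-\|d\|^2\Big|\le\epsilon\|d\|^2\quad\text{for all }d,\qquad \epsilon=C\sqrt{\delta\log(1/\delta)}.$$

Expand $F$ around $x^o$. Compare $\hat x$ with the vector that equals $v^*$ on $Q$, vanishes off $S\cup Q$, and is fitted by least squares on $S\setminus Q$. This yields

$$\mathcal R:=\sum_{n\in Q}\big[\ell_n(\hat x_n)-\ell_n(v_n^*)\big]\le\epsilon\big(\|(\hat x-x^o)_Q\|^2+\|v^*-x^o\|^2\big)\le\epsilon\big(2\Delta+\tilde O(\sigma^3)N\big), \tag{19}$$

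where $\Delta=\|(\hat x-v^*)_Q\|^2$.

Put $\tau=\sqrt\epsilon$, and call $n$ *marginal* if $\big||Y_n^o|-t_n\big|\le\tau t_n$. There are $\tau\tilde O(\sigma)N$ marginal indices. For each of them,

$$(v-v_n^*)^2\le C\big[\ell_n(v)-\ell_n(v_n^*)+t_n^2\big].$$

For every other index, $\ell_n(v)-\ell_n(v_n^*)\ge\frac\tau2(v-v_n^*)^2$. This difference is also at least $\tau t_n^2$ when exactly one of $v,v_n^*$ vanishes. Thus $\Delta\le C\mathcal R/\tau+\tau\tilde O(\sigma^3)N$. Together with (19), these bounds give

$$\Delta=\sqrt\epsilon\,\tilde O(\sigma^3)N,\qquad |\hat T\triangle T^*|=\sqrt\epsilon\,\tilde O(\sigma)N.$$

By Step 2, we may first take $\delta=C/\Lambda$, which shows that $|Q|=\tilde O(\sigma)N$. Repeating with this smaller $\delta$ gives

$$\Delta=\tilde O(\sigma^{13/4})N,\qquad |\hat T\triangle T^*|=\tilde O(\sigma^{5/4})N. \tag{20}$$

*Step 4: the achieved error.* Put $p=\|e\|^2/N$ and $\theta=\lambda_0+\|e\|^2/K$. We first show that

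$$\sum_{n\in S_1\cap\hat T}e_n^2\le(1+o_N(1))\,|S_1|\,\theta. \tag{21}$$

By (10), on $\{I\subset\hat T\}$ we have $e_n^2\le\theta\,(R^{-1}Z^I)_n^2$ for $n\in I$, where

$$Z^I=\frac{\zeta-Ge^I_{-I}}{(\lambda_0+\|e^I_{-I}\|^2/K)^{1/2}}$$

is standard Gaussian and independent of $(x,R)$. For fixed $|I|$, the matrix $R^{-1}$ tends to $\mathbf I$ in every moment. Expanding over tuples, the $r$th moment of $\sum_{S_1\cap\hat T}e_n^2/(|S_1|\theta)$ is therefore at most $1+o_N(1)$ for each $r$. Markov's inequality gives (21).

The scalar law gives $|S_1\setminus T^*|=O(\sigma^4)N$. By (20), $|S_1\cap Q|=\tilde O(\sigma^{5/4})N$. Also $|v_n^*-x_n|\le t_n+|Y_n^o-x_n|$. The Gaussian tails thus bound the squared error of $v^*$ by $\tilde O(\sigma^3)N$ on $Q$, and by $\tilde O(\sigma^{13/4})N$ on $S_1\cap Q$. Cauchy–Schwarz and (20) now give

$$\|e_Q\|^2\le\|(v^*-x)_{-S_1}\|^2+\tilde O(\sigma^{25/8})N=NH(\vartheta)-|S_1|\vartheta+\tilde O(\sigma^{25/8})N.$$

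Outside $Q$, the error is supported on $S_1\cap\hat T$. Adding (21) gives

$$p\le H(\vartheta)+\frac{|S_1|}N(\theta-\vartheta)+\tilde O(\sigma^{25/8}).$$

Since $|S_1|\le\bar\rho N$ and $p_H\ge\bar\rho\vartheta$, we obtain $p\le p_H+\tilde O(\sigma^{25/8})$.

*Step 5: the matching lower bound.* Proposition 1 and Step 4 give

$$p_{\rm B}\le p^\star\le\mathsf{mse}_{\rm opt}\le p_H+\tilde O(\sigma^{25/8}).$$

By (6) and (16), $p_{\rm B}=\bar\rho\vartheta+\tilde O(\sigma^3)$. The analogue of (18) for $\mathrm{mmse}$ then gives

$$p_{\rm B}=\bar\rho\vartheta+\big(\mathrm{mmse}(\vartheta)-\bar\rho\vartheta\big)/\beta+\tilde O(\sigma^4). \tag{22}$$

Take a consistent keep-or-kill system with $a+b\le p^\star+\sigma^4$. Since $a\ge p_{\rm B}$, it has $\theta_a=\vartheta+\tilde O(\sigma^3)$ and $s:=\sqrt{b/\alpha}=\tilde O(\sigma^{3/2})$. We compare $\min\{\eta^2,(U-\eta+sZ')^2\}$ with its value at $s=0$ on three regions.

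- If $\gamma\le1/4$, the minimum changes only when $|U|\le2s|Z'|$, and then by at most $U^2$. The density of $U$ is at most $C/\sigma$, so the mean loss is $O(s^3/\sigma)$.
- The region $\gamma>1/4$, $|U|\le\sigma\Lambda$ has probability at most $4\,\mathbb E[q;|U|\le\sigma\Lambda]=\tilde O(\sigma)$. The loss there is at most $2s|Z'||U|$.
- The region $|U|>\sigma\Lambda$ has probability $\bar\rho+\tilde O(\sigma)$, and $\gamma\ge3/4$ on it. The second term is the minimum unless $s|Z'|>|U|/2$, an event whose contribution is smaller than any power of $\sigma$. Apart from that contribution, the conditional mean increases by $s^2$.

By (15) and (18),

$$a+b\ \ge\ H(\vartheta)+\bar\rho\Big(\lambda_0+\frac{a+b}\alpha-\vartheta\Big)-\tilde O(\sigma^{7/2}).$$

Thus $p^\star\ge p_H-\tilde O(\sigma^{7/2})$. Since $25/16>1.55$, Step 4 proves the first claim. The expansions of $p_{\rm B}$ and $\mathsf{mse}_{\rm opt}$ follow from (16), (17) and (22).

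*Step 6: uniform weights.* For uniform weights, the event $\{\|e\|^2\le DN,\ |\hat T|<K\}$ is almost surely invariant under permuting the indices. Its probability given $|S|$ is therefore the same as in the one-block model of sparsity $\bar\rho$.

In the block model, $|S|-\bar\rho N$ is of order $\sqrt N$, and each value of $|S|$ has probability $O(N^{-1/2})$. By the local limit theorem, this law is contiguous to the binomial law of the one-block model. Hence both the lower and the upper bound for $J=1$ transfer to the block model, with Lemma 1 handling the case $|\hat T|=K$. For $J=1$, the weights (8) are uniform. So $\mathsf{mse}_{\rm unif}$ has the expansion of $\mathsf{mse}_{\rm opt}$ with every $\rho_j$ replaced by $\bar\rho$. Subtracting gives the last claim. ∎

## 6. Conclusion

For Gaussian measurements, we have bounded the error of weighted zero-norm recovery from below by a scalar optimization problem, for all deterministic weights bounded away from zero. For sparse Gaussian signals, the bound is exact under condition (7) and determines the best possible gain from weighting as the noise vanishes.Between these regimes, we have not shown that the bound is attained, nor that the optimized RS curve of [1] is itself a lower bound. These questions remain open, as does the extension to the rotationally invariant matrices considered in [1].

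## References

[1] A. Bereyhi and R. R. Müller, "Maximum-a-posteriori signal recovery with prior information: Applications to compressive sensing," arXiv:1802.05776, 2018.

[2] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models," arXiv:1009.3525, 2010.

[3] T. Tanaka and J. Raymond, "Optimal incorporation of sparsity information by weighted $\ell_1$ optimization," arXiv:1001.1873, 2010.

[4] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," arXiv:1506.09054, 2015.

[5] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," arXiv:1903.10603, 2019.

[6] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432, 2026.

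[7] S. Rangan, A. K. Fletcher, and V. K. Goyal, "Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing," arXiv:0906.3234, 2009.

[8] A. Bereyhi, R. Müller, and H. Schulz-Baldes, "Replica symmetry breaking in compressive sensing," arXiv:1704.08013, 2017.

[9] D. Barbier, C. Lucibello, L. Saglietti, F. Krzakala, and L. Zdeborová, "The phase diagram of compressed sensing with $\ell_0$-norm regularization," arXiv:2408.08319, 2024.

[10] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, "Does $\ell_p$-minimization outperform $\ell_1$-minimization?" *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," arXiv:1006.3128, 2010.

[12] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

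[13] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," arXiv:1701.05823, 2017.

[14] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific, 1987.

[15] N. El Karoui, "On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators," *Probab. Theory Relat. Fields*, vol. 170, 2018.

[16] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[17] L. Lovász and B. Szegedy, "Szemerédi's lemma for the analyst," *Geom. Funct. Anal.*, vol. 17, 2007.

[18] A. Javanmard and A. Montanari, "State evolution for general approximate message passing algorithms, with applications to spatial coupling," *Information and Inference*, vol. 2, 2013.

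[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001, Theorem II.13.
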